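# Bounded Gradient Trajectories of Tame Time-Varying Losses Converge, with Applications to Lexicographic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

To optimize a secondary objective $f$ without harming a main loss $g$, one descends along $\nabla f+\lambda_t\nabla g$ and lets $\lambda_t\to\infty$. For nonconvex losses, the standard convergence theory does not apply to such a trajectory. Łojasiewicz's theorem needs a fixed loss, and its classical extensions need $f$ to fade too quickly to select a solution.

We prove that if $F(\theta,t)$ is tame, meaning definable in an o-minimal structure jointly in the parameter and in time, then every bounded trajectory of its gradient flow has finite length. No condition is placed on how quickly $F$ changes. For smooth tame losses with bounded tame weights, we also prove convergence of bounded runs of gradient descent, momentum and SGD, under explicit step size and noise conditions.

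It follows that any tame regularization schedule that vanishes non-integrably drives bounded trajectories to a single lexicographically stationary point, without convexity or a constant rank assumption. For analytic or semialgebraic objectives with well separated weights, this extends to any number of priority levels. Tameness of the schedule cannot be dropped: replacing a power law by a comparable staircase can destroy convergence, even for polynomial losses.

## 1 Introduction

Many training problems have a main loss $g$ and a secondary objective $f$ that should only break ties among the minimizers of $g$. This is the lexicographic problem

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad\text{s.t.}\quad \theta\in\arg\min g. \tag{1}$$

A fixed combination $f+\lambda g$ does not solve (1) in general. One therefore follows

$$\dot\theta_t=-v_t,\qquad v_t=\nabla f(\theta_t)+\lambda_t\nabla g(\theta_t), \tag{2}$$

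with an unbounded multiplier $\lambda_t$.

The dynamic barrier method of Gong, Liu and Liu (2021) computes $\lambda_t$ by feedback and applies to nonconvex losses. Their Proposition 3.8 identifies the limit as a KKT point of (1). It assumes that $\theta_t$ converges, that $v_t\to0$, and that $\nabla^2g$ has constant rank near the limit. This leaves a basic question: for which multipliers does a nonconvex trajectory (2) converge at all?

For a fixed analytic loss, bounded gradient trajectories converge by the theorem of Łojasiewicz (1984). After a change of time, however, (2) is the gradient flow of a moving loss $g+\rho(t)f$, with $\rho\to0$ and $\int^\infty\rho=\infty$. The classical extensions of Łojasiewicz's theorem require an integrable perturbation, so they exclude this regime.

We show that every prescribed tame multiplier works. This follows from a Łojasiewicz theorem for time-varying losses. Our results, all for bounded trajectories, are as follows.

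- **Finite length.** The gradient or subgradient flow of any locally Lipschitz tame loss $F(\theta,t)$ has finite length (Theorem 3.2).
- **Algorithms.** For smooth tame losses with bounded tame weights, the usual descent conditions imply convergence. This covers gradient descent, momentum and SGD with suitable step sizes (Theorem 3.3 and Corollary 3.4).
- **Lexicographic limits.** If the weight of $f$ is non-integrable and vanishes relative to that of $g$, the limit is stationary for (1) (Theorem 3.5). Section 7 treats any number of levels for analytic or semialgebraic objectives.
- **Sharpness.** A monotone staircase schedule can prevent convergence for polynomial $f$ and $g$ (Example 3.7).

The proof replaces the Łojasiewicz inequality by a two-dimensional argument. We project the trajectory to the plane with coordinates (time, loss value), and bound its length by the integral of a definable one-form along the projection. The projection is a graph over time, so it cannot wind. Green's theorem then bounds the integral by the area swept by a bounded definable map, which is finite.

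## 2 Background

**Tame functions.** Fix an o-minimal structure on the real field in which $\exp$ is definable. Every o-minimal structure on the real field has such an expansion (Speissegger, 1999). The reader may take $\mathbb R_{\mathrm{an},\exp}$.

We call a map of $\theta$, or of $(\theta,t)$, *tame* if its restriction to $B$, or to $B\times[1,\infty)$, is definable for every closed ball $B$. A schedule is tame if it is definable on $[1,\infty)$.

In $\mathbb R_{\mathrm{an},\exp}$, all real-analytic and all semialgebraic losses are tame. So are the usual empirical losses of networks with ReLU, sigmoid or softmax layers. Tame schedules include all finite expressions in powers, exponentials and logarithms. Our statements concern large times, so we freely discard an initial time interval.

We use four standard facts (van den Dries, 1998; van den Dries and Miller, 1996).

- **(F1)** A set described by a first-order formula in definable sets is definable. A definable family of nonempty sets has a definable selection.
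- **(F2)** A definable function of one variable is $C^2$ and monotone on each of finitely many pieces. The number of pieces is bounded within a definable family. Hence $\int\|\dot\gamma\|$ is uniformly bounded over a definable family of curves $\gamma$ in a fixed ball.
- **(F3)** Let $\Omega\subset\mathbb R^2$ be definable with bounded vertical fibers, and take finitely many definable maps on it. For some $t_0$, the set $\Omega\cap\{t>t_0\}$ is a finite disjoint union of *graphs* $\{h=\zeta(t)\}$ and *bands* $\{\zeta_-(t)<h<\zeta_+(t)\}$ over $(t_0,\infty)$. The functions $\zeta,\zeta_\pm$ are definable and $C^2$, and the given maps are $C^2$ on each piece.
- **(F4)** Discrete sets in a definable family are finite, with uniformly bounded cardinality.

**Lexicographic stationarity.** The constraint $g\le\inf g$ has zero gradient at every feasible point, so finite multipliers need not exist for (1). We use the sequential condition that underlies Proposition 6.3 of Gong, Liu and Liu (2021); see also Andreani, Haeser and Martínez (2011).

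**Definition 2.1.** A point $\theta^*$ is *lexico stationary* if there are $x_n\to\theta^*$ and $\lambda_n\to+\infty$ such that $\nabla f(x_n)+\lambda_n\nabla g(x_n)\to0$.

## 3 Main Results

### 3.1 Time-Varying Losses

We write $\nabla F$ for the gradient in $\theta$. The following setting includes nonsmooth losses.

**Assumption 3.1.** The function $F:\mathbb R^d\times[1,\infty)\to\mathbb R$ is locally Lipschitz and tame. The set-valued map $D(\theta,t)\subset\mathbb R^d\times\mathbb R$ is tame and has nonempty values. For every locally absolutely continuous curve $x_t$ on an interval, and almost every $t$,

$$\frac{d}{dt}F(x_t,t)=\xi^\top\dot x_t+\tau\qquad\text{for all }(\xi,\tau)\in D(x_t,t). \tag{3}$$

If $F$ is tame and $C^1$, take $D=\{(\nabla F,\partial_tF)\}$. If $F$ is tame and only locally Lipschitz, take its Clarke subdifferential in $(\theta,t)$, which obeys (3) by Davis et al. (2020, Theorem 5.8). The same chain rule covers $\dot\theta\in-\sum_iw_i(t)\partial f_i(\theta)$ for tame weights and locally Lipschitz tame losses, with $D=(\sum_iw_i\partial f_i)\times\{\sum_i\dot w_if_i\}$.

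**Theorem 3.2.** *Let Assumption 3.1 hold and let $B$ be a closed ball. There are $t_0,C<\infty$ with the following property. Suppose $\theta:[1,\infty)\to B$ is locally absolutely continuous and, for almost every $t$, there is $\tau_t$ with $(-\dot\theta_t,\tau_t)\in D(\theta_t,t)$. Then*

$$\int_{t_0}^\infty\|\dot\theta_t\|\,dt\le C.$$

*In particular, if $F$ is tame and $C^1$, every bounded solution of $\dot\theta_t=-\nabla F(\theta_t,t)$ converges.*

The loss need not have a limit as $t\to\infty$, and its values and gradients may diverge.

### 3.2 Discrete Algorithms

In this subsection we assume

$$F(\theta,t)=\sum_{i=1}^kw_i(t)f_i(\theta), \tag{4}$$

where each $w_i$ is bounded and tame, and each $f_i$ is tame with a locally Lipschitz gradient. Write $\Delta_n=\theta_{n+1}-\theta_n$.

**Theorem 3.3.** *Let $F$ be as in (4), let $a,A>0$, and let $e\ge0$ be tame and integrable. Suppose a bounded sequence satisfies, for all large $n$,*

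$$F(\theta_{n+1},n)\le F(\theta_n,n)-a\|\Delta_n\|^2+e(n)^2,\qquad \|\nabla F(\theta_n,n)\|\le A\|\Delta_n\|+e(n). \tag{5}$$

*Then $\sum_n\|\Delta_n\|<\infty$ and $\sum_n\|\nabla F(\theta_n,n)\|<\infty$.*

Both conditions in (5) involve only the loss at time $n$. They can therefore be checked as if the loss were fixed.

**Corollary 3.4.** *Let $F$ be as in (4).*

*i) (Gradient descent and momentum.) Let*

$$\theta_{n+1}=\theta_n-\eta\nabla F(\theta_n,n)+\beta(\theta_n-\theta_{n-1}),\qquad 0\le\beta<1.$$

*Suppose the iterates stay in a ball on which $\nabla F(\cdot,n)$ is $L$-Lipschitz for large $n$, and $0<\eta<2(1-\beta)/L$. Then $\theta_n$ converges and $\sum_n\|\nabla F(\theta_n,n)\|<\infty$.*

*ii) (SGD.) Let*

$$\theta_{n+1}=\theta_n-\eta n^{-q}\big(\nabla F(\theta_n,n)+Z_n\big),\qquad \eta>0,\quad 3/4<q\le1.$$

*Suppose that, given the past, $Z_n$ has mean zero and second moment at most $V(\theta_n)$, with $V$ locally bounded. Almost surely on the event that the iterates are bounded, $\theta_n$ converges and $\sum_nn^{-q}\|\nabla F(\theta_n,n)\|<\infty$.*

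### 3.3 Lexicographic Optimization

**Theorem 3.5.** *Let $f,g$ be tame with locally Lipschitz gradients, and let $\lambda_t\ge1$ be a tame schedule with $\lambda_t\to\infty$. Consider one of the following:*

*a) the flow (2);*

*b) the method of Corollary 3.4 i), under its conditions, with $F=g+f/\lambda_t$ and $\sum_n1/\lambda_n=\infty$;*

*c) the method of Corollary 3.4 ii), under its conditions, with the same $F$ and $\sum_nn^{-q}/\lambda_n=\infty$.*

*Every bounded run converges to a lexico stationary point, almost surely in case c).*

The divergence conditions are needed, as $g=0$ and $f=\|\theta\|^2$ show. In case a), boundedness holds if $f\ge0$ and $g$ is coercive, because $g+f/\lambda_t$ is then eventually nonincreasing along the trajectory.

The next proposition collects what stationarity says about the limit. Part iii) recovers Proposition 6.3 of Gong, Liu and Liu (2021) for these points, and part iv) is its counterpart without constant rank. A *local lexicographic minimizer* is a point that minimizes $(g,f)$ in lexicographic order over some neighborhood.

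**Proposition 3.6.** *Let $f,g$ be $C^1$.*

*i) Every local lexicographic minimizer is lexico stationary.*

*ii) If $f,g$ are convex, every lexico stationary point solves (1).*

*iii) Let $\theta^*$ be lexico stationary. Then $\nabla g(\theta^*)=0$. If $g$ is $C^2$ and $\nabla^2g$ has constant rank near $\theta^*$, then $\nabla f(\theta^*)+\nabla^2g(\theta^*)\omega=0$ for some $\omega$.*

*iv) If $g$ is tame, its critical set in any open ball has a finite partition into $C^1$ manifolds, independent of $f$, such that every lexico stationary point in the ball is critical for the restriction of $f$ to the manifold containing it.*

Smooth tame constraints $g_i\le c_i$ are covered by taking $g=\sum_i[g_i-c_i]_+^2$.

### 3.4 The Role of the Schedule

Tameness of the losses is needed even for a fixed $C^\infty$ loss (Palis and de Melo, 1982). One might hope that monotonicity is enough for the schedule. It is not.

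**Example 3.7.** *There are a polynomial $g\ge0$ and a linear function $f$ on $\mathbb R^4$, a number $a\in(0,1)$, and a staircase schedule $\rho(t)\asymp t^{-a}$, halved at each step, such that $\dot\theta=-\nabla g-\rho(t)\nabla f$ has a bounded trajectory with no limit.*

For the same losses with $\rho(t)=t^{-a}$, every bounded trajectory converges by Theorem 3.2.

## 4 Related Works

**Łojasiewicz theory.** For a fixed definable loss, finite length is due to Kurdyka (1998). Conditions (5) follow the framework of Attouch, Bolte and Svaiter (2013). Huang and Takáč (2001) and Chill and Jendoubi (2003) allow a forcing term $r(t)$ with $\int_t^\infty\|r\|^2=O(t^{-1-\delta})$, which makes $r$ integrable. For the loss $g+t^{-a}f$, this covers $a>1$, whereas selection requires $a\le1$. To our knowledge, Theorem 3.2 is new already for this loss with polynomial $f,g$ and $0<a\le1$.

**Ideas we borrow.** Comparing a trajectory with points of nearly minimal gradient on each level set is the talweg method; see D'Acunto and Kurdyka (2006). The closest time-dependent result is that of Daniilidis and Drusvyatskiy (2017), who prove finite length for a point swept by a moving definable set. Lemma 6.2 adapts their bound on the speed of such a set. In their problem the moving set is given. In ours, the level occupied by the trajectory is unknown and need not be definable, and Lemma 6.3 handles this difficulty.

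The momentum energy is that of Ochs et al. (2014). The range $q>3/4$ appears for a fixed loss in Tadić (2015), and Dereich and Kassing (2021) reach $q>2/3$ in that setting.

**Vanishing regularization.** For convex problems, selection by a slowly vanishing term is classical (Cabot, 2005; Cominetti, Peypouquet and Sorin, 2008). When the solution is not unique, convergence to one point is obtained under a condition linking the schedule to the growth of $g$ (Attouch and Czarnecki, 2010). Theorem 3.5 removes that condition for bounded trajectories of smooth tame problems.

For nonconvex losses, Boursier, Pesme and Dragomir (2025) study small constant weight decay near a regular manifold of minimizers. Schechtman (2024) describes limits of gradients of definable families, which concerns stationarity of limit points rather than convergence.

**Nonconvex lexicographic methods.** Cao et al. (2025) and Cortild et al. (2026) bound the work that dynamic barrier methods need to reach an approximately stationary point. Those bounds need no tameness. They address a different question from convergence of the whole sequence.

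## 5 Conclusion

Bounded gradient trajectories converge whenever the loss is tame jointly in the parameter and in time. Prescribed multipliers therefore give convergent single-loop methods for smooth tame lexicographic problems, provided the iterates stay bounded.

Our constants are not explicit, and without convexity we prove stationarity rather than minimality of the limit. The results do not cover multipliers computed by feedback from the trajectory.

## 6 Proofs

### 6.1 Proof of Theorem 3.2

*Proof of Theorem 3.2.* Set $h(t)=F(\theta_t,t)$ and $u(t)=\|\dot\theta_t\|$. By (3), $\dot h=\tau_t-u^2$ almost everywhere. Apply Proposition 6.1 below with $a=1$ and $e=0$. $\square$

**Proposition 6.1.** *Let Assumption 3.1 hold. Let $B$ be a closed ball, $a>0$, and $e\ge0$ tame and integrable at infinity. There are $t_0,C$ with the following property. Let $t_1\ge t_0$, let $h$ be locally absolutely continuous on $[t_1,\infty)$, and let $u\ge0$ be measurable. Suppose that for almost every $t\ge t_1$ there are $x\in B$ and $(\xi,\tau)\in D(x,t)$ with*

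$$F(x,t)=h(t),\qquad \|\xi\|\le u(t)+e(t),\qquad \dot h(t)\le\tau-au(t)^2+e(t)^2. \tag{6}$$

*Then $\int_{t_1}^\infty u\le C$.*

*Proof.* 1) *A reference point on each level set.* Take $b_0$ from Lemma 6.2 and put $b=b_0+e+t^{-2}$. This function is positive, definable and integrable at infinity. Let $\Omega$ be the set of $(t,h)$ with $t$ large and $h\in F(B,t)$. On $\Omega$, define

$$m(t,h)=\inf\{\|\xi\|:\ x\in B,\ F(x,t)=h,\ (\xi,\tau)\in D(x,t)\}.$$

By (F1), there are definable maps $X,\Xi,T$ on $\Omega$ with

$$X\in B,\qquad F(X,t)=h,\qquad(\Xi,T)\in D(X,t),\qquad\|\Xi\|\le m+b.$$

Set

$$N=-\frac{\Xi}{\|\Xi\|+b},\qquad\text{so that }\|N\|\le1.$$

Apply (F3) to $\Omega$, $X$ and $N$, and take $t_0$ large enough that $\int_{t_0}^\infty b<\infty$. None of these choices depends on the curve $h(t)$ or on $u$.

2) *A pointwise inequality.* Fix a piece $S$ of the decomposition, and let $E_S=\{t>t_1:(t,h(t))\in S\}$. If $S$ is a band, $E_S$ is open, and we write $\dot X=\frac d{dt}X(t,h(t))$ on it. If $S$ is the graph of $\zeta$, we write $\dot X=\frac d{dt}X(t,\zeta(t))$, and note that $\dot h=\dot\zeta$ almost everywhere on $E_S$.

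In both cases, applying (3) to the identity $F(X,t)=h$ gives

$$\dot h=\Xi^\top\dot X+T\qquad\text{almost everywhere on }E_S.$$

The point $x$ in (6) lies on the same level set as $X$. Hence $\|\xi\|\le u+b$ and $\|\Xi\|\le u+2b$, and

$$\begin{aligned}
-\Xi^\top\dot X=T-\dot h&\ge au^2-b^2-|\tau-T| &&\text{// by (6)}\\
&\ge au^2-b^2-b(2u+3b) &&\text{// by Lemma 6.2}\\
&\ge \tfrac a2u^2-\left(4+\tfrac2a\right)b^2. &&\text{// } 2bu\le\tfrac a2u^2+\tfrac2ab^2
\end{aligned}$$

Divide by $\|\Xi\|+b$, which lies in $[b,u+3b]$. Since $u^2/(u+3b)\ge u-3b$, we obtain

$$\tfrac a2\,u\le N^\top\dot X+C_ab\qquad\text{almost everywhere on }E_S, \tag{7}$$

where $C_a=3a/2+4+2/a$.

3) *Integration.* If $S$ is a graph, $t\mapsto X(t,\zeta(t))$ is a definable curve in $B$. Then (F2) and (7) bound $\int_{E_S}u$.

If $S$ is a band, integrate (7) over the set $E_{I,\epsilon}$ of Lemma 6.3. The resulting bound on $\int_{E_{I,\epsilon}}u$ is independent of $I$, $\epsilon$ and $h$. Let $I$ increase to $(t_1,\infty)$ and let $\epsilon\downarrow0$. Monotone convergence gives the same bound for $\int_{E_S}u$.

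The finitely many sets $E_S$ cover almost all of $(t_1,\infty)$. Summing over them proves the claim. $\square$

**Lemma 6.2.** *Let Assumption 3.1 hold and let $B$ be a closed ball. There is a definable $b_0\ge0$, integrable at infinity, such that for all large $t$,*

$$|\tau-\tau'|\le b_0(t)\big(\|\xi\|+\|\xi'\|\big)$$

*whenever $x,y\in B$, $F(x,t)=F(y,t)$, $(\xi,\tau)\in D(x,t)$ and $(\xi',\tau')\in D(y,t)$.*

*Proof.* Let $b_0(t)$ be the least nonnegative constant with this property, or $+\infty$ if none exists. It is definable, so it is eventually zero or eventually positive. Only the second case needs proof.

Put $\ell=\min(b_0/2,1)$, so that $\ell<b_0$. By (F1), there are definable choices of $x_t,y_t,\xi_t,\xi'_t,\tau_t,\tau'_t$ that satisfy the stated conditions and

$$|\tau_t-\tau_t'|>\ell(t)\big(\|\xi_t\|+\|\xi'_t\|\big).$$

The curves $x_t,y_t$ are eventually $C^1$. Differentiating $F(x_t,t)=F(y_t,t)$ by (3) gives, almost everywhere,

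$$|\tau_t-\tau'_t|=|\xi_t^\top\dot x_t-\xi_t'^\top\dot y_t|\le\big(\|\dot x_t\|+\|\dot y_t\|\big)\big(\|\xi_t\|+\|\xi'_t\|\big).$$

Thus $\|\xi_t\|+\|\xi_t'\|>0$ and $\ell<\|\dot x_t\|+\|\dot y_t\|$. By (F2), $\ell$ is integrable at infinity. Being definable, it is eventually less than $1$, and then $b_0=2\ell$. $\square$

**Lemma 6.3.** *Let $S=\{t>t_0,\ \zeta_-(t)<h<\zeta_+(t)\}$ be a band as in (F3), and let $X,N:S\to\mathbb R^d$ be bounded, definable and $C^2$. For $0<\epsilon<1/2$, put $\zeta^\epsilon_\pm=\zeta_\pm\mp\epsilon(\zeta_+-\zeta_-)$. There is a constant $C$ such that, for every $\epsilon$, every compact interval $I\subset(t_0,\infty)$ and every absolutely continuous $h:I\to\mathbb R$,*

$$\left|\int_{E_{I,\epsilon}}N(t,h(t))^\top\frac d{dt}X(t,h(t))\,dt\right|\le C,$$

*where $E_{I,\epsilon}=\{t\in I:\zeta_-^\epsilon(t)<h(t)<\zeta_+^\epsilon(t)\}$.*

*Proof.* Put $P=N^\top\partial_tX$ and $Q=N^\top\partial_hX$. For an absolutely continuous function $z$ with graph in $S$, write

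$$\omega[z](t)=P(t,z(t))+Q(t,z(t))\dot z(t).$$

The integrand in the lemma is $\omega[h]$. The curves $t\mapsto X(t,\zeta^\epsilon_\pm(t))$ form bounded definable families indexed by $\epsilon$. By (F2), $\int|\omega[\zeta^\epsilon_\pm]|$ is bounded uniformly in $\epsilon$.

Let $\bar h=\min(\max(h,\zeta_-^\epsilon),\zeta_+^\epsilon)$. Almost everywhere, $\omega[\bar h]$ equals $\omega[h]$ on $E_{I,\epsilon}$ and equals one of $\omega[\zeta^\epsilon_\pm]$ outside it. It therefore suffices to bound $\int_I\omega[\bar h]$.

Define

$$\Phi(t)=\int_{\zeta^\epsilon_-(t)}^{\bar h(t)}Q(t,y)\,dy.$$

By (F2), applied to the curves $y\mapsto X(t,y)$, the function $|\Phi|$ has a bound independent of $t$, $\epsilon$ and $h$. Moreover, $\Phi$ is absolutely continuous on $I$, and differentiation gives

$$\dot\Phi=\omega[\bar h]-\omega[\zeta_-^\epsilon]+\int_{\zeta_-^\epsilon(t)}^{\bar h(t)}(\partial_tQ-\partial_hP)(t,y)\,dy.$$

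It remains to show that $\partial_tQ-\partial_hP$ is absolutely integrable on $S$. We have

$$\partial_tQ-\partial_hP=\sum_{i=1}^dJ_i,\qquad J_i=\partial_tN_i\,\partial_hX_i-\partial_hN_i\,\partial_tX_i,$$

where $J_i$ is the Jacobian determinant of the bounded definable map $(N_i,X_i):S\to\mathbb R^2$.

On $\{J_i\ne0\}$, this map has discrete fibers. By (F4), each has at most some fixed number $M_i$ of points. The area formula bounds $\iint_S|J_i|$ by $M_i$ times the area of a rectangle containing the image, which is finite. $\square$

### 6.2 Proof of Theorem 3.3

*Proof of Theorem 3.3.* Let $B$ be a closed ball containing the iterates, and let $L$ be a Lipschitz constant on $B$ for all $\nabla F(\cdot,t)$. For large $t$ the weights are $C^1$. Define

$$\kappa(t)=e(t)+\sum_i|\dot w_i(t)|\max_B\|\nabla f_i\|.$$

By (F2), $\kappa$ is integrable at infinity. It is definable and nonnegative, so it is eventually nonincreasing.

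Fix a large $n$ and $t\in(n,n+1)$, and write $\bar\kappa=\kappa(t-1)$. Then $e(n)\le\bar\kappa$. Both $\partial_tF(\cdot,t)$ and $F(\cdot,t)-F(\cdot,n)$ are $\bar\kappa$-Lipschitz on $B$.

With $\sigma=t-n$, interpolate the loss values by

$$h(t)=(1-\sigma)F(\theta_n,t)+\sigma F(\theta_{n+1},t).$$

This defines a continuous, piecewise $C^1$ function. By the intermediate value theorem, $F(x,t)=h(t)$ for some $x$ on the segment $[\theta_n,\theta_{n+1}]$. By (5),

$$\|\nabla F(x,t)\|\le(A+L)\|\Delta_n\|+2\bar\kappa,$$

and

$$\begin{aligned}
\dot h&=F(\theta_{n+1},t)-F(\theta_n,t)+(1-\sigma)\partial_tF(\theta_n,t)+\sigma\partial_tF(\theta_{n+1},t)\\
&\le-a\|\Delta_n\|^2+\bar\kappa^2+2\bar\kappa\|\Delta_n\|+\partial_tF(x,t)\qquad\text{// (5) and the Lipschitz bounds}\\
&\le\partial_tF(x,t)-\tfrac a2\|\Delta_n\|^2+\left(1+\tfrac2a\right)\bar\kappa^2.
\end{aligned}$$

Thus (6) holds with $u(t)=(A+L)\|\Delta_n\|$, constant $a/(2(A+L)^2)$, and error function $(2+2/a)\kappa(t-1)$. Proposition 6.1 gives $\sum_n\|\Delta_n\|<\infty$. The gradients are then summable by (5). $\square$

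### 6.3 Proof of Corollary 3.4

*Proof of Corollary 3.4.* i) Put $2a=(1-\beta)/\eta-L/2>0$ and $\gamma=\beta/(2\eta)+a$. We have $\eta\nabla F(\theta_n,n)=\beta\Delta_{n-1}-\Delta_n$, so the descent lemma gives

$$F(\theta_{n+1},n)-F(\theta_n,n)\le-(\gamma+a)\|\Delta_n\|^2+(\gamma-a)\|\Delta_{n-1}\|^2.$$

The function $E((x,y),t)=F(x,t)+\gamma\|x-y\|^2$ has the form (4). For $z_n=(\theta_n,\theta_{n-1})$, the last inequality reads

$$E(z_{n+1},n)\le E(z_n,n)-a\|z_{n+1}-z_n\|^2.$$

Also, $\nabla E(z_n,n)$ is a fixed linear function of $(\Delta_n,\Delta_{n-1})$. Hence (5) holds for $E$ with $e=0$. Theorem 3.3 makes $\Delta_n$ absolutely summable, and therefore also $\nabla F(\theta_n,n)$.

ii) Write $\eta_n=\eta n^{-q}$. Since $q>3/4$, we can choose $\gamma\in(1-q,\ q-1/2)$. Then $\sum_nn^{2\gamma}\eta_n^2<\infty$. Apply the martingale convergence theorem, stopping at the exit from each ball of integer radius. It shows that $\sum_nn^\gamma\eta_nZ_n$ converges almost surely on the event of boundedness.

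Fix such an outcome. By Abel summation, $R_n=\sum_{m\ge n}\eta_mZ_m=o(n^{-\gamma})$. Set $y_n=\theta_n-R_n$ and $\tilde F(\theta,t)=\eta t^{-q}F(\theta,t)$. Then

$$y_{n+1}-y_n=-\eta_n\nabla F(\theta_n,n)=-\nabla\tilde F(y_n,n)+r_n,$$

where $\|r_n\|\le e(n):=n^{-q-\gamma}$ for large $n$. This $e$ is tame and integrable.

For large $n$, the gradient $\nabla\tilde F(\cdot,n)$ is $1$-Lipschitz on a ball containing all $y_n$. Hence

$$\tilde F(y_{n+1},n)\le\tilde F(y_n,n)-\tfrac14\|y_{n+1}-y_n\|^2+e(n)^2.$$

Theorem 3.3 shows that $\sum_n\|y_{n+1}-y_n\|=\sum_n\eta_n\|\nabla F(\theta_n,n)\|$ is finite. Since $R_n\to0$, the sequence $\theta_n$ converges. $\square$

### 6.4 Proof of Theorem 3.5

*Proof of Theorem 3.5.* In case a), apply Theorem 3.2 to $F=f+\lambda_tg$. In the other cases, apply Corollary 3.4. We obtain convergence to a point $\theta^*$, together with, respectively,

$$\int^\infty\|v_t\|\,dt<\infty,\qquad\sum_n\frac{\|v_n\|}{\lambda_n}<\infty,\qquad\sum_n\frac{n^{-q}\|v_n\|}{\lambda_n}<\infty.$$

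In each case the weights multiplying $\|v\|$ have infinite total mass. Hence $v\to0$ along a sequence of times tending to infinity, which gives Definition 2.1 at $\theta^*$. $\square$

### 6.5 Proof of Proposition 3.6

*Proof of Proposition 3.6.* Parts i) and ii) are the case $k=2$ of Proposition 7.2. For the other parts, take $x_n\to\theta^*$ and $\lambda_n\to\infty$ with $\lambda_n\nabla g(x_n)\to-\nabla f(\theta^*)$. This forces $\nabla g(\theta^*)=0$.

iii) By the constant rank theorem, $\nabla g$ maps a neighborhood of $\theta^*$ onto a $C^1$ manifold through $0$. Its tangent space at $0$ is the range of $\nabla^2g(\theta^*)$. The limit of $\lambda_n\nabla g(x_n)$ lies in that tangent space.

iv) We use the existence of Thom stratifications (Loi, 1997). The ball has a finite partition into definable $C^1$ manifolds, compatible with the critical set, with the following property. If points $x_n$ of a stratum $M'$ converge to a point $x$ of a stratum $M$, and $\ker d(g|_{M'})_{x_n}$ converges to a subspace $W$, then $W\supset\ker d(g|_M)_x$.

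Let $M$ contain $\theta^*$. It consists of critical points, so $\ker d(g|_M)_{\theta^*}=T_{\theta^*}M$. Pass to a subsequence that lies in one stratum and along which the kernels converge. Each $\nabla g(x_n)$ is orthogonal to the corresponding kernel. Thus $\nabla f(\theta^*)$ is orthogonal to $W$, and hence to $T_{\theta^*}M$. $\square$

### 6.6 Staircase Schedules and Non-convergence

**Example 6.4** (Details of Example 3.7). We construct a two-state switch that flips whenever $\rho$ is halved.

1) *The switch.* Let $p_1=(1,0)$ and $p_2=(2,0)$. Join $(4,0)$ to $p_1$ by a smooth embedded arc that avoids $p_2$ and is straight near $p_1$. Extend the arc slightly at both ends. In a tubular neighborhood, put $H_0=s^2+n^2$, where $s$ is arclength from $p_1$ and $n$ is normal distance. Near $p_2$, put $H_0(u)=\|u-p_2\|^2$. After shrinking these neighborhoods, extend $H_0$ to a smooth nonnegative function on $\mathbb R^2$.

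Under the flow of $-\nabla H_0$, the point $2p_1$ lies in the open basin of $p_2$, and $2p_2$ lies in the open basin of $p_1$. Let $U_j$ be the closed disc about $p_j$ of a small radius $\delta<1/100$. For some $\sigma_0$:

- the field points strictly inward on the boundaries of $U_1$ and $U_2$;
- in time $\sigma_0$, the flow carries $2U_1$ into the interior of $U_2$, and $2U_2$ into the interior of $U_1$.

Both properties survive $C^1$-small changes of $H_0$ on a large compact set. Approximating $\sqrt{1+H_0}$ by a polynomial and squaring gives a polynomial $H\ge0$ with both properties.

2) *The losses.* Take an even $p\ge\max(4,\deg H)$. For $\theta=(r,z,y)\in\mathbb R\times\mathbb R^2\times\mathbb R$, set

$$f=-r,\qquad g=\tfrac12r^2+r^pH(z/r)+r^p(ry-z_1)^2.$$

Then $g$ is a nonnegative polynomial. During a stage with constant $\rho$, write $r=\rho v$ and $z=\rho u$. The flow becomes

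$$\begin{aligned}
\dot v&=1-v+O(\rho^2),\\
\dot u&=-\rho^{p-2}\big[v^{p-1}\nabla H(u/v)+O(\rho^2)\big],\\
\dot y&=-2\rho^{p+2}v^{p+2}(y-u_1/v).
\end{aligned}$$

The errors are uniform for $v\in[1/2,3]$, for $u$ in a compact neighborhood of the trajectories in step 1, and for $|y|\le M$. Choose $M$ larger than all the corresponding values of $|u_1/v|$. For small $\rho$, neither $v$ nor $y$ can leave its interval while $u$ remains in this neighborhood.

3) *One stage.* Start at local time $t=0$ with $v\in[1,3]$, $u\in2U_j$ and $|y|\le M$. Then $|v-1|\le2e^{-t}+O(\rho^2)$. In the slow time $\sigma=\rho^{p-2}t$,

$$du/d\sigma=-\nabla H(u)+O(e^{-t}+\rho^2).$$

The error has integral $O(\rho^2)$ over $0\le\sigma\le\sigma_0$. By Grönwall's inequality, for small $\rho$ the point $u$ stays near the unperturbed trajectory and lies in $U_{3-j}$ at slow time $\sigma_0$. Afterwards the error is uniformly $O(\rho^2)$, so $u$ remains there.

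Let the stage last $\Lambda\rho^{-(p+2)}$, with $\Lambda$ a large constant independent of $\rho$. By the equation for $y$, the stage ends with $|y-(3-j)|<1/4$ and $|v-1|<\delta$.

4) *Iteration.* Halving $\rho$ doubles $u$ and $v$. The next stage therefore meets the conditions of step 3, with $3-j$ in place of $j$. Use $\rho_n=2^{-n}\rho_0$ in stage $n$, with $\rho_0$ small. Then $\rho(t)\asymp t^{-1/(p+2)}$ and the trajectory is bounded. At the ends of successive stages, $y$ alternates between neighborhoods of $1$ and $2$, so it has no limit. $\square$

## 7 Multiple Levels

Consider $C^1$ objectives $f_1,\dots,f_k$ in decreasing order of priority. Put $S_0=\mathbb R^d$ and $S_j=\arg\min_{S_{j-1}}f_j$. The lexicographic solutions are the points of $S_k$.

We iterate Definition 2.1. Starting from $\mathcal A_1(x)=\{\nabla f_1(x)\}$, define

$$\begin{aligned}
\mathcal N_j(x)&=\Big\{\lim_n\lambda_na_n:\ \lambda_n\to+\infty,\ x_n\to x,\ a_n\in\mathcal A_j(x_n)\Big\},\\
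\mathcal A_{j+1}(x)&=\nabla f_{j+1}(x)+\mathcal N_j(x).
\end{aligned}$$

These maps have closed graphs, by a diagonal argument. Call $x$ *lexico stationary* if $0\in\mathcal A_k(x)$. For $k=2$, this is Definition 2.1.

We use the loss (4) with $w_1=1$ and $w_{j+1}=s_jw_j$, where $0<s_j(t)\le1$ and $s_j(t)\to0$.

**Theorem 7.1.** *Let each $f_i$ be real-analytic or semialgebraic, with a locally Lipschitz gradient, and let $B$ be a closed ball. There is $P<\infty$ with the following property. Suppose the $s_j$ are definable in $\mathbb R_{\mathrm{an},\exp}$ and*

$$s_j(t)\le s_{j+1}(t)^P\quad(1\le j\le k-2,\ t\text{ large}),\qquad\int^\infty w_k(t)\,dt=\infty.$$

*Then every run in $B$ of the gradient flow of $F$, or of the method of Corollary 3.4 i) under its conditions, converges to a lexico stationary point. The same holds almost surely under the conditions of Corollary 3.4 ii), provided $\sum_nn^{-q}w_k(n)=\infty$.*

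For the deterministic methods, $P$ need not be known. The schedule

$$s_j(t)=\exp\big(-\tfrac12(\log t)^{1/j}\big)$$

satisfies both conditions for every $P$.

*Proof.* By Theorem 3.2 or Corollary 3.4, the run converges to some $\theta^*$. As in Section 6.4, there is a sequence of times tending to infinity along which $\nabla F(\theta,t)/w_k(t)\to0$. We work along this sequence and omit the time index.

Define $\xi_1=\nabla f_1(\theta)$ and $\xi_{j+1}=\nabla f_{j+1}(\theta)+\xi_j/s_j$. Then $\xi_k=\nabla F/w_k\to0$. Let $G=\max_i\max_B\|\nabla f_i\|$. Downward induction shows that, for $j<k$, we have $\xi_j\to0$ and eventually $\|\xi_j/s_j\|\le G+1$.

Let $B'$ be the ball obtained by increasing the radius of $B$ by $1$. With $\sup\emptyset=0$, put

$$d_j(s)=\sup\Big\{\min\big(1,\operatorname{dist}((y,a/s),\operatorname{gph}\mathcal N_j)\big):\ y\in B',\ a\in\mathcal A_j(y),\ \|a\|\le(G+2)s\Big\}.$$

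By compactness and the definition of $\mathcal N_j$, we have $d_j(s)\to0$ as $s\downarrow0$. These functions are definable in $\mathbb R_{\mathrm{an}}$, where functions of one variable have Puiseux expansions. Hence $d_j(s)\le s^\alpha$ for small $s$, with some $\alpha>0$ depending only on the objectives and on $B$. Set $P=(1+\alpha)/\alpha$.

Let $\delta_j=\operatorname{dist}((\theta,\xi_j),\operatorname{gph}\mathcal A_j)$, so that $\delta_1=0$. Suppose $\delta_j/s_j\to0$, and take a nearest point $(y,a)\in\operatorname{gph}\mathcal A_j$. Then $(y,a/s_j)$ is within $\delta_j/s_j$ of $(\theta,\xi_j/s_j)$. Eventually it is also within $s_j^\alpha$ of some $(y',\nu)\in\operatorname{gph}\mathcal N_j$.

The point $(y',\nabla f_{j+1}(y')+\nu)$ lies in $\operatorname{gph}\mathcal A_{j+1}$, and $\nabla f_{j+1}$ is locally Lipschitz. Therefore

$$\delta_{j+1}=O(\delta_j/s_j+s_j^\alpha).$$

For $j\ge2$, the separation condition gives $s_{j-1}^\alpha\le s_j^{1+\alpha}$. Induction now yields $\delta_{j+1}=O(s_j^\alpha)$ for all $j<k$. In particular, $\delta_k\to0$. Since the graph of $\mathcal A_k$ is closed, $0\in\mathcal A_k(\theta^*)$. $\square$

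**Proposition 7.2.** *Let $f_1,\dots,f_k$ be $C^1$. Every local lexicographic minimizer is lexico stationary. If all $f_i$ are convex, every lexico stationary point belongs to $S_k$.*

*Proof.* 1) We prove the following by induction on $j$, for every $C^1$ function $\psi$: if $x$ is a local lexicographic minimizer of $(f_1,\dots,f_{j-1},f_j+\psi)$, then $-\nabla\psi(x)\in\mathcal A_j(x)$. The case $j=1$ is Fermat's rule.

Suppose $x$ minimizes $(f_1,\dots,f_j,f_{j+1}+\psi)$ on a closed ball $U$ centered at $x$. Let $K$ be the compact set of lexicographic minimizers of $(f_1,\dots,f_{j-1})$ on $U$. Put $\chi=f_{j+1}+\psi+\|\cdot-x\|^2$, and let $x_n$ minimize $f_j+\chi/n$ on $K$.

Comparison with $x$ gives $\chi(x_n)\le\chi(x)$ and $f_j(x_n)\to f_j(x)$. The quadratic term then forces $x_n\to x$. For large $n$, the point $x_n$ is interior to $U$, so $-\nabla\chi(x_n)/n\in\mathcal A_j(x_n)$ by induction. Hence $-\nabla\chi(x)\in\mathcal N_j(x)$, which is the claim for $j+1$. Taking $j=k$ and $\psi=0$ proves the first assertion.

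2) In the convex case, we show by induction that $a\in\mathcal A_j(x)$ implies

$$x\in S_{j-1},\qquad f_j(y)\ge f_j(x)+a^\top(y-x)\quad\text{for all }y\in S_{j-1}. \tag{8}$$

For $j=1$, this is convexity. Let $\nu=\lim\lambda_na_n\in\mathcal N_j(x)$, with $a_n\in\mathcal A_j(x_n)$ and $x_n\to x$. Since $a_n\to0$ and $S_{j-1}$ is closed, (8) gives $x\in S_j$.

For $y\in S_j$, (8) also gives $a_n^\top(y-x_n)\le f_j(y)-f_j(x_n)\le0$. Hence $\nu^\top(y-x)\le0$. Together with convexity of $f_{j+1}$, this proves (8) for $j+1$. Taking $j=k$ and $a=0$ gives $x\in S_k$. $\square$
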